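\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\Err}{\mathcal E}
\newcommand{\e}{\mathrm e}
\newcommand{\s}{\mathrm s}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\diag}{diag}

\title{Heavy-traffic limits for layered networks with one processor per pool:\\ acyclic call graphs and deadlock on rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-tier computer system, a thread that calls another tier stays occupied until the call is answered. We study the resulting layered queueing network. Each service has a pool of threads and its own FIFO processor, calls are chosen by memoryless routing, and inter-arrival and processing times have general distributions with finite variance. The network starts empty, all processors approach critical load, and the pools grow at the rate of the queues. For every acyclic call graph we prove state-space collapse. For generic pool sizes and a nonsingular covariance matrix, the diffusion-scaled numbers of unanswered requests converge to a reflected Brownian motion in an explicit polyhedron. Its faces describe when a processor has no work and when it is starved of threads. Under the same assumptions, if the call graph is a directed ring, the scaled time to deadlock converges to the time at which the reflected Brownian motion reaches a vertex. The key step is a maximum principle for the idle times.
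\end{abstract}

\section{Introduction}

We consider a network of software services, each with a limited pool of threads and a processor. A request needs a thread in order to use the processor. While being handled it may call other services, and it keeps its thread until they answer. A server in one layer is thus a customer in the next. Congestion at a database can occupy all threads of an application server, whose processor then stands idle although requests are waiting for it. If the calls form a cycle, the whole network can stop. Our aim is to describe these effects by a diffusion process.

We start the network empty, let all processors approach critical load, and take the pool sizes proportional to the heavy-traffic parameter. Processors work in FIFO order, calls are chosen by memoryless routing, and all primitives have finite variance. Let $K_i$ be the scaled size of pool $i$, and let $a_{ij}$ be the fraction of the requests to $j$ that are sent by $i$. For every acyclic call graph, we show that the scaled vector of unanswered requests is asymptotically confined to
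\[
S=\Big\{x:\ \sum_j a_{ij}x_j\le \min\{x_i,K_i\}\ \text{ for all } i\Big\},
\]
and that it determines the numbers of waiting, running and blocked requests. For generic $K$ and a nonsingular covariance matrix, it converges to a semimartingale reflected Brownian motion (SRBM) in $S$. The number of layers is arbitrary, and a service may be shared by any number of callers. Under the same assumptions, we also find the limit law of the time to deadlock when the call graph is a directed ring. This covers a service that calls itself and two services that call each other.

The main difficulty is state-space collapse. When a processor idles, it changes the mix of callers at the services below it. This changes the numbers of blocked threads, which can make other processors idle. We have to show that this loop cannot sustain itself. First, we express the deviation from collapse through recent idle times, by means of averaging operators built from the FIFO delays. Second, we show that these operators satisfy an exact identity whenever a service has no work. The identity yields a maximum principle, which passes from each service to its callers.

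Our starting point is the work of Aveklouris, Vlasiou, Zhang and Zwart \cite{AVZZ}; see also \cite{VZZM} and, for a single pool, \cite{ZDZ}. They treat two nodes that share one processor, and a customer leaves one node before entering the next. The processor never idles in the presence of work, and the limit is a function of a one-dimensional workload. We adopt their scaling of the pools and their head-of-the-line service. Our model has nested calls and several processors, so finite pools waste capacity and the limit is multidimensional. Since our pools do not share processors, our theorems do not contain theirs.

With infinite pools, our acyclic model is a FIFO network of Kelly type. Its diffusion limit is due to Bramson \cite{B96,B98} and Williams \cite{W98b}; general multiclass FIFO networks need not have one \cite{DWang}. That theory assumes that a station idles only when it has no customers, which fails here. We use from it the oscillation inequality \cite{W98a} and the idea of covering a diffusion time interval by fluid time intervals. Describing a FIFO queue by the arrival time of its oldest customer is also standard; see \cite{CZ}. The closest limit theorem with blocking that we know is that of Dai and Dai \cite{DD}, for single-class networks with finite buffers and deterministic feedforward routing. Hitting times of reflected diffusions have been used to describe deadlock in the banker algorithm \cite{LS,Del}, where the model is a reflected random walk from the outset.

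Layered networks with blocking calls were developed in \cite{RS,WNPM}, and their software bottlenecks were described in \cite{NWPM}. They are usually analyzed by approximate decomposition (see \cite{CGNZ}) or by fluid models \cite{Tri}. Related fluid Petri nets are studied through order-preserving maps in \cite{ABG}. We are not aware of a published heavy-traffic limit theorem for layered networks with blocking calls and several processors. We do not treat lightly loaded processors, cyclic call graphs other than rings, or convergence of stationary distributions.

Section~\ref{sec:model} describes the model and its dynamics. Section~\ref{sec:fluid} studies the network on the fluid time scale and proves the maximum principle. The main results, Theorems~\ref{thm:main} and~\ref{thm:ring}, are stated and proved in Section~\ref{sec:diff}.

\section{Model}\label{sec:model}

\subsection{Preliminaries and model description}

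Vectors are columns, $e_i$ is the $i$th unit vector, and $|x|=\max_i|x_i|$. Inequalities, minima and positive parts are taken coordinatewise. We write $\Osc(f,[s,t])=\sup_{u,v\in[s,t]}|f(u)-f(v)|$. Convergence in distribution is denoted by $\Rightarrow$. A sequence of processes is \emph{C-tight} if it is tight in the Skorokhod space and all its limit points are continuous.

There are $J$ services. Service $i$ has a \emph{buffer}, a pool of threads, and a processor with a \emph{run queue}. Both queues are FIFO, and the run queue includes the request being processed. A request waits in the buffer until a thread is free, takes the thread, and joins the run queue. At the head of that queue it receives one uninterrupted \emph{burst} of processing. It then makes one of the following choices, independently of the past.
\begin{itemize}
\item With probability $p_{ij}$ it \emph{calls} service $j$. A new request joins the buffer of $j$. The caller is \emph{blocked} and keeps its thread. When the new request is answered, the caller joins the end of its own run queue for another burst.
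\item With probability $q_i=1-\sum_jp_{ij}>0$ it is \emph{answered} and releases its thread.
\end{itemize}
External requests to $j$ form a renewal process $E_j$ of rate $\lambda_j\ge0$, with $E_j\equiv0$ if $\lambda_j=0$. The burst sizes at $i$ are i.i.d.\ with mean $1/\mu_i$. Inter-arrival times and burst sizes are strictly positive and have finite squared coefficients of variation $c_{a,j}^2$ and $c_{b,i}^2$. All these sequences and the choices are independent. Simultaneous events are handled in a fixed order.

The \emph{call graph} has an arc $i\to j$ if $p_{ij}>0$. We treat two cases:
\begin{itemize}
\item the call graph is \emph{acyclic};
\item the call graph is a \emph{ring}: $J\ge1$, and $p_{ij}>0$ exactly when $j=i+1$ modulo $J$.
\end{itemize}
A request to $i$ makes on average $m_{ij}=p_{ij}/q_i$ direct calls to $j$. We assume that the matrix $m$ has spectral radius less than one, which is automatic in the acyclic case. The total request rates solve $\gamma=\lambda+m^T\gamma$.

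We consider a sequence of networks indexed by $n$, each empty at time zero. In the $n$th network, processor $i$ has speed $1+\theta_i/n$, with $\theta_i\in\mathbb R$, and pool $i$ has $K_i^n$ threads. Our heavy-traffic assumptions, in force throughout, are
\begin{equation}\label{eq:ht}
\gamma_i=\mu_iq_i,\qquad K_i^n/n\to K_i\in(0,\infty),\qquad i=1,\dots,J.
\end{equation}
The load of processor $i$ is then $1/(1+\theta_i/n)$. Put
\[
g_{ij}=\mu_ip_{ij}=\gamma_im_{ij},\qquad a_{ij}=g_{ij}/\gamma_j,\qquad r_i=\gamma_ie_i-\sum_jg_{ij}e_j .
\]
The matrix $A=(a_{ij})$ is similar to $m$, so its spectral radius is less than one. In particular, $r_1,\dots,r_J$ are linearly independent.

\subsection{System dynamics}

We omit the index $n$ where possible. Let $N_j(t)$ be the number of unanswered requests at service $j$, and let $N_{ij}(t)$ count those sent by $i$. The numbers of waiting, blocked and runnable requests at $i$ are
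\begin{equation}\label{eq:QBZ}
Q_i=(N_i-K_i^n)^+,\qquad B_i=\sum_jN_{ij},\qquad Z_i=N_i\wedge K_i^n-B_i .
\end{equation}
Processor $i$ idles exactly when $Z_i=0$. At such a time we call service $i$ \emph{empty} if $Q_i=0$ and \emph{starved} if $Q_i>0$. An empty service may still have blocked requests. Let $y_{i,\e}(t)$ and $y_{i,\s}(t)$ be the times spent in these two conditions during $[0,t]$. They increase only when the corresponding nonnegative \emph{slack}
\[
W_{i,\e}=N_i-B_i,\qquad W_{i,\s}=K_i^n-B_i
\]
is zero. The idle time is $Y_i=y_{i,\e}+y_{i,\s}$, and the busy time is $T_i(t)=t-Y_i(t)$. We also use the averaged idle time of the callers of $j$,
\[
\wt Y_j=\sum_ia_{ij}Y_i .
\]

Let $F_{ij}(u)$ and $F_{i0}(u)$ count the calls to $j$ and the answers produced by processor $i$ in its first $u$ units of busy time. Define
\[
\xi_j(t)=[E_j(t)-\lambda_jt]+\sum_i[F_{ij}(T_i(t))-g_{ij}T_i(t)]-[F_{j0}(T_j(t))-\gamma_jT_j(t)] .
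\]
Counting requests and using \eqref{eq:ht} gives
\begin{equation}\label{eq:dyn}
N=\xi+\sum_ir_iY_i,\qquad\text{that is,}\qquad N_j=\xi_j+\gamma_j(Y_j-\wt Y_j).
\end{equation}

A hat denotes diffusion scaling, as in $\wh N^n(t)=N(n^2t)/n$. Let $\chi$ be defined as $\xi$, with every $T_i(t)$ replaced by $t$. The functional central limit theorem for renewal-reward processes gives $\wh\chi^n\Rightarrow X$. Here $X$ is a Brownian motion started at zero, with drift and covariance matrix
\begin{equation}\label{eq:cov}
b=-\sum_i\theta_ir_i,\qquad
\Sigma=\diag\big(2\gamma_j+\lambda_j(c_{a,j}^2-1)\big)+\sum_i\frac{c_{b,i}^2-1}{\mu_i}\,r_ir_i^T .
\end{equation}
The matrix $\Sigma-\sum_ic_{b,i}^2r_ir_i^T/\mu_i$ is the covariance due to arrivals and choices. Hence $\Sigma$ is nonsingular if all burst sizes have positive variance. Since each $T_i$ is $1$-Lipschitz, $\wh\xi^n$ is C-tight.

\section{Fluid analysis}\label{sec:fluid}

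In this section all processes are fluid-scaled: $N(t)$ stands for $N(nt)/n$, and similarly for the other processes, and $K^n$ stands for $K^n/n$. We fix $T>0$ and let $t$ range over $[0,nT]$, which corresponds to $[0,T]$ in diffusion time. For $t<0$ we set $N=\xi=0$ and $y=0$.

An interval of fixed fluid length has vanishing length in diffusion time. The functional central limit theorem therefore gives a uniform local law of large numbers. For each $L$, uniformly over $0\le s\le t\le nT$ with $t-s\le L$,
\begin{equation}\label{eq:lln}
\begin{aligned}
\text{calls from $i$ to $j$ in $(s,t]$}&=g_{ij}\big(T_i(t)-T_i(s)\big)+o_P(1),\\
\text{answers by $j$ in $(s,t]$}&=\gamma_j\big(T_j(t)-T_j(s)\big)+o_P(1),\\
\Osc(\xi,[s,t])&=o_P(1),
\end{aligned}
\end{equation}
where $o_P(1)$ tends to zero in probability. The first line includes external arrivals if we put $g_{0j}=\lambda_j$ and $T_0(t)=t$.

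\subsection{Invariant points}

If no processor idles, a fraction $a_{ij}$ of the requests to $j$ come from $i$, and one expects $B=AN$. This leads to the $2J$ constraint functions
\[
f_{i,\e}(x)=x_i-(Ax)_i,\qquad f_{i,\s}(x)=K_i-(Ax)_i,
\]
and to the polyhedron $S=\{x:f_k(x)\ge0\text{ for all }k\}$. It lies in the nonnegative orthant and has nonempty interior. Let $\K(x)=\{k:f_k(x)=0\}$. To both constraints $k=(i,\e)$ and $k=(i,\s)$ we attach the direction $r_k=r_i$. We measure the deviation from $B=AN$ by
\[
\Err(t)=\max_k\big|W_k(t)-f_k(N(t))\big| .
\]

For a ring, suppose that every service has a constraint in $\K(x)$. Then $x_{i+1}=(x_i\wedge K_i)/a_{i,i+1}$ for all $i$. Going once around the ring gives $x_1=\min\{x_1/\prod_ia_{i,i+1},\kappa\}$ for a constant $\kappa>0$. The product is less than one, so there are exactly two solutions, $0$ and a point $x^\dagger>0$. The same computation with inequalities shows that $x\le x^\dagger$ on $S$. Let $\nu=(I-m)^{-1}\mathbf 1$ and $h=\nu^Tx^\dagger$. Then $x^\dagger$ is the only maximizer of $\nu^Tx$ on $S$, and \eqref{eq:dyn} gives
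\begin{equation}\label{eq:nu}
\nu^TN=\nu^T\xi+\sum_i\gamma_iY_i .
\end{equation}

\begin{defn}
In the acyclic case every point of $S$ is \emph{regular}. For a ring, every point of $S$ other than $x^\dagger$ is regular. A set of constraints is regular if it is contained in $\K(x)$ for a regular $x$.
\end{defn}

For a regular set $\K$, at least one of the following holds:
\begin{enumerate}
\item[(a)] the call graph is acyclic;
\item[(b)] the call graph is a ring, and some service has no constraint in $\K$;
\item[(c)] $\K$ contains no constraint of the form $(i,\s)$.
\end{enumerate}

A square matrix $R$ is \emph{completely-$\mathcal S$} if each principal submatrix $R'$ admits $u>0$ with $R'u>0$. Equivalently, the only $y\ge0$ such that $(Ry)_k\le0$ whenever $y_k>0$ is $y=0$; see \cite[Section~3.9]{CPS}.

\begin{lem}\label{lem:S}
For regular $x$, the matrix $R=(\nabla f_k^Tr_l)_{k,l\in\K(x)}$ is completely-$\mathcal S$.
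\end{lem}

\begin{proof}
Take a vector $y$ as in the equivalent condition, and extend it by zero. Put $Y_i=y_{i,\e}+y_{i,\s}$, $\wt Y=A^TY$ and $V=Y-\wt Y$. The condition reads
\[
y_{i,\e}>0\ \Longrightarrow\ V_i\le(mV)_i,\qquad\quad y_{i,\s}>0\ \Longrightarrow\ (mV)_i\ge0 .
\]
It suffices to prove $V\le0$, since $0\le Y\le A^TY$ forces $Y=0$. In case (c) we have $V^+\le mV^+$, so $V^+=0$.

In cases (a) and (b) we prove by induction that $V_i\le0$, with strict inequality if $x_i>0$ and $\wt Y_i>0$. This is clear if $Y_i=0$. Suppose that $Y_i>0$ and that the claim holds for all services $j$ called by $i$. These have $\wt Y_j>0$. Hence $(mV)_i\le0$, strictly so if $(Ax)_i>0$. This excludes $y_{i,\s}>0$, which would require $(Ax)_i=K_i$. Thus $y_{i,\e}>0$, so $x_i=(Ax)_i$ and $V_i\le(mV)_i$. The claim follows for $i$. In case (a) the induction starts at the services that make no calls. In case (b) it starts at a service with no constraint in $\K(x)$.
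\end{proof}

For a ring, we fix $\delta\in(0,h)$ for the rest of this section.

\begin{lem}\label{lem:osc}
There are constants $\epsilon_0>0$ and $C_0$, independent of $n$ and of the sample path, with the following property. Suppose that
\[
\epsilon:=\Osc(\xi,[s,t])+\sup_{[s,t]}\Err\le\epsilon_0
\]
and, for a ring, that $\nu^TN(s)\le h-\delta/2$. Then the constraints whose slack vanishes somewhere in $[s,t]$ form a regular set, and $|y(t)-y(s)|\le C_0\epsilon$.
\end{lem}

\begin{proof}
Let $\K=\{k:f_k(N(s))\le\kappa\}$, with $\kappa$ small and $\epsilon_0\le\kappa$. The point $N(s)$ satisfies the linear system $f\ge0$, $f_\K=0$ up to an error $\kappa$. An infeasible linear system stays infeasible under small perturbations. For a feasible one, an approximate solution lies within $O(\kappa)$ of an exact solution \cite{Hof}. There are finitely many systems, so we can fix $\kappa$ such that $\K$ is always regular.

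Let $t'$ be the first time in $[s,t]$ at which a slack outside $\K$ vanishes, or $t'=t$ if there is none. By \eqref{eq:dyn}, on $[s,t']$ we have $W_\K=z+R_\K y_\K$, where $z$ has oscillation $O(\epsilon)$ and $R_\K$ is completely-$\mathcal S$. Moreover, $W_\K\ge0$, and $y_k$ increases only when $W_k=0$. Under these conditions, \cite[Theorem~5.1]{W98a} bounds the oscillation of $y_\K$ by that of $z$ times a constant depending only on $R_\K$. Hence $|y(t')-y(s)|\le C_0\epsilon$. Every slack outside $\K$ is therefore at least $\kappa-O(\epsilon)$ on $[s,t']$. For small $\epsilon_0$ none of them vanishes, and $t'=t$.
\end{proof}

\subsection{Routes and delay operators}

The \emph{route} $\T$ of a request is the ordered tree of all calls nested in it. To give every request a route, we remove the thread limits after time $nT$; this changes nothing on $[0,nT]$. Suppose that a request to $i$ calls $j_1,\dots,j_d$, and that these calls have routes $\T_1,\dots,\T_d$. Its route has probability
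\begin{equation}\label{eq:pi}
\pi_i(\T)=q_i\prod_{l=1}^dp_{ij_l}\,\pi_{j_l}(\T_l).
\end{equation}
The work on this request passes through the following list of queues:
\[
\text{buffer }i,\ \text{run queue }i,\ \text{list of }\T_1,\ \text{run queue }i,\ \dots,\ \text{list of }\T_d,\ \text{run queue }i .
\]
Let $|\T|$ be the length of the list. The law $\pi_i$ is that of a subcritical multitype branching tree with geometric numbers of children. Hence $|\T|$ has an exponentially bounded tail.

For a buffer or run queue $k$, let $\alpha_k(t)$ be the time at which its oldest occupant at time $t$ joined it. Put $\alpha_k(t)=t$ if the queue is empty or $t<0$. This function is nondecreasing and at most $t$. If $\T$ has the list $k_1,\dots,k_\ell$, put $\alpha^\T=\alpha_{k_1}\circ\dots\circ\alpha_{k_\ell}$. Define
\[
(G_jf)(t)=\sum_\T\pi_j(\T)\,f\big(\alpha^\T(t)\big),\qquad H_jf=f-G_jf .
\]
The operator $G_j$ depends on the sample path. It averages over past values, and it maps nondecreasing functions to nondecreasing functions.

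\begin{lem}\label{lem:ren}
Suppose that service $i$ is empty at time $t$. For bounded $f$, the function $U=G_if$ satisfies
\[
\gamma_i\big(U(t)-f(t)\big)+\sum_jg_{ij}\,(H_jU)(t)=0 .
\]
\end{lem}

\begin{proof}
Both queues of $i$ have $\alpha_k(t)=t$. The route without calls therefore contributes $q_if(t)$ to $U(t)$. Any other route $\T$ consists of a shorter route $\T'$ of service $i$, a last call to some $j$ with route $\T''$, and a final burst. Then $\alpha^\T(t)=\alpha^{\T'}(\alpha^{\T''}(t))$, and $\pi_i(\T)=\pi_i(\T')p_{ij}\pi_j(\T'')$ by \eqref{eq:pi}. Summing gives
\[
U(t)=q_if(t)+\sum_jp_{ij}(G_jU)(t).
\]
Multiply by $\mu_i=\gamma_i+\sum_jg_{ij}$.
\end{proof}

Fix $M>0$ and let $\sigma_M=\inf\{t:|N(t)|>M\}$. The next result expresses the deviation from collapse through the idle times.

\begin{prop}\label{prop:rep}
There is a constant $D=D(M)$ such that, with probability tending to one, $t-\alpha^\T(t)\le D|\T|$ for all $\T$ and all $t\le nT\wedge\sigma_M$. Uniformly over $0\le t\le nT\wedge\sigma_M$,
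\begin{align}
N_{ij}&=g_{ij}H_jT_i+o_P(1),\label{eq:rep1}\\
N_{ij}&=a_{ij}N_j+g_{ij}H_j(\wt Y_j-Y_i)+o_P(1).\label{eq:rep2}
\end{align}
\end{prop}

\begin{proof}
\emph{Delays.} The $r_i$ are linearly independent. By \eqref{eq:dyn} and \eqref{eq:lln}, the idle time in any interval of fixed length $D$ before $\sigma_M$ is at most $CM+o_P(1)$, with $C$ independent of $D$. In such an interval service $i$ gives at least $\gamma_i(D-CM)-o_P(1)$ answers. Choose $D$ so that $\gamma_i(D-CM)>M+1$ for all $i$. Each answer removes the head of the run queue and, if the buffer is nonempty, the head of the buffer. Hence no request stays in a queue longer than $D$. This proves the first claim.

\emph{A fixed route.} Consider the requests from $i$ to $j$, where $i=0$ stands for external requests. Those that agree in their first $l$ choices, including choices in nested calls, have passed through the same FIFO queues. They therefore make their next choice in the order in which they were sent. Each choice has its prescribed law given the past, and the past decides whether it belongs to this group. So the successive choices of each such group are i.i.d.; we pad the sequence if it is finite.

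It follows that the number of requests with route $\T$ among the first $k$ sent is a finite composition of Bernoulli partial-sum processes, evaluated at $k$. Each of these processes obeys a local law of large numbers as in \eqref{eq:lln}. Hence so does the composition, with rate $\pi_j(\T)$.

The occupants that have left queue $k$ by time $t$ are those that joined it before $\alpha_k(t)$, apart from ties at that time. The number of events at one instant is bounded, so ties contribute $O(1/n)$. We apply this along the list of $\T$. Up to $O(|\T|/n)$, the unanswered requests with route $\T$ are those sent in $(\alpha^\T(t),t]$. Their scaled number is thus
\[
\pi_j(\T)\,g_{ij}\big(T_i(t)-T_i(\alpha^\T(t))\big)+o_P(1).
\]

\emph{Long routes.} The routes of the requests in an external stream are i.i.d. Let $\beta_\ell$ be the probability of length $\ell$. Divide the $O(n^2)$ arrivals before time $nT$ into blocks of $n$. A binomial variable exceeds twice its mean plus $u$ with probability at most $e^{-u}$. Hence, with probability tending to one, no route is longer than $C\log n$, and each block contains at most $2n\beta_\ell+3\log n$ routes of each length $\ell$.

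An unanswered external request whose route has length $\ell$ arrived in the last $D\ell$ time units, hence in the last $O(\ell)$ blocks. It accounts for at most $\ell$ unanswered requests, and their routes are no longer than its own. So each stream contributes at most
\[
C\sum_{\ell>\ell_0}\ell^2\beta_\ell+O\big((\log n)^4/n\big)
\]
to the scaled number of unanswered requests with routes longer than $\ell_0$. Such routes contribute at most $D\sum_{|\T|>\ell_0}\pi_j(\T)|\T|$ to $H_jT_i$. Letting $n\to\infty$ and then $\ell_0\to\infty$ proves \eqref{eq:rep1}, also for $i=0$.

Summing \eqref{eq:rep1} over $i\ge0$ gives $N_j=\gamma_jH_j(T_0-\wt Y_j)+o_P(1)$. Since $T_i=T_0-Y_i$, eliminating $H_jT_0$ gives \eqref{eq:rep2}.
\end{proof}

\subsection{A maximum principle for the idle times}

Let $\sigma=nT\wedge\sigma_M$ in the acyclic case. For a ring, let $\sigma$ be the minimum of this time and the first time at which $\nu^TN\ge h-\delta$.

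\begin{thm}[No idling on the fluid scale]\label{thm:fluid}
We have $\sup_{t\le\sigma}|Y(t)-Y(t-1)|=o_P(1)$. Consequently,
\begin{equation}\label{eq:ssc}
\sup_{t\le\sigma}|N_{ij}(t)-a_{ij}N_j(t)|=o_P(1),\qquad\sup_{t\le\sigma}\Err(t)=o_P(1).
\end{equation}
\end{thm}

\begin{proof}
If the unit increments of $Y$ up to time $t\le\sigma$ are at most $\eta$, the delay bound gives
\begin{equation}\label{eq:Hb}
0\le H_jY_i(t)\le\eta\sum_\T\pi_j(\T)(D|\T|+1)\le C\eta .
\end{equation}
So \eqref{eq:ssc} follows from the first claim and \eqref{eq:rep2}.

By a diagonal argument, there are events with probabilities tending to one on which the delay bound holds and all errors in \eqref{eq:lln}, \eqref{eq:rep1} and \eqref{eq:rep2} are bounded by deterministic null sequences. Fix a small $\eta>0$. Suppose that, for infinitely many $n$, this event contains a path with a first time $t_n^*\le\sigma$ at which $|Y(t_n^*)-Y(t_n^*-1)|=\eta$. We derive a contradiction along these paths. From now on we display the index $n$, and we pass to subsequences without comment.

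\medskip
\emph{Step 1: looking backwards from $t_n^*$.} By \eqref{eq:rep2} and \eqref{eq:Hb}, $\Err^n\le C\eta+o(1)$ up to time $t_n^*$. Take $\eta$ so small that $C\eta<\epsilon_0$. For each $L$ and all large $n$, Lemma~\ref{lem:osc} applies on $[(t_n^*-L)^+,t_n^*]$. It bounds the increment of $y^n$ by $C_0\epsilon_0$, whatever $L$ is.

Move the time origin to $t_n^*$, also in the operators. The functions $y^n$ are $1$-Lipschitz. After adding constants to them, we may assume that $y^n\to y$ locally uniformly on $(-\infty,0]$, where $y$ is bounded and nondecreasing and $y(-\infty)=0$. Let $Y$ and $\wt Y$ be formed from $y$. Then
\begin{equation}\label{eq:eta}
|Y(0)-Y(-1)|=\eta .
\end{equation}
By Lemma~\ref{lem:osc}, the set $\K=\{k:y_k\not\equiv0\}$ is regular. By \eqref{eq:dyn} and \eqref{eq:lln}, there is a vector $x$ such that, locally uniformly,
\begin{equation}\label{eq:Nlim}
N_j^n=x_j+\gamma_j(Y_j-\wt Y_j)+o(1).
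\end{equation}

We do not take limits of the operators. Instead we define
\[
V_j^n=Y_j-G_j^n\wt Y_j .
\]
By the delay bound and dominated convergence, $Y^n$ may be replaced by $Y$ in \eqref{eq:rep2}. Inserting \eqref{eq:Nlim} and summing over $j$ gives, locally uniformly,
\begin{equation}\label{eq:Blim}
B_i^n=(Ax)_i+\sum_jg_{ij}\big(V_j^n-H_j^nY_i\big)+o(1).
\end{equation}
The terms involving $Y$ in \eqref{eq:Nlim} and \eqref{eq:Blim} are $O(|Y(t)|)$ at time $t$, uniformly in $n$. Letting $n\to\infty$ and then $t\to-\infty$ in $B_i^n\le N_i^n\wedge K_i^n$ shows that $x\in S$.

We have $-\wt Y_j\le V_j^n\le Y_j$. So we may assume that
\[
v_j=\lim_{n\to\infty}\ \sup_{t\le0}V_j^n(t)
\]
exists, and then $0\le v_j<\infty$.

\medskip
\emph{Step 2: if $v_j=0$ for all $j$ called by $i$, then $y_{i,\s}\equiv0$.} A service that makes no calls is never starved, so assume that $i$ makes calls. Let $t_n\le0$ be a bounded sequence such that $i$ is starved at $t_n$ in the $n$th network. Then $B_i^n(t_n)\to K_i\ge(Ax)_i$, and \eqref{eq:Blim} gives
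\begin{equation}\label{eq:st}
\sum_jg_{ij}H_j^nY_i(t_n)\le o(1).
\end{equation}
All terms on the left are nonnegative.

Since $T_i^n$ is $1$-Lipschitz, \eqref{eq:rep1} gives
\[
\sum_jg_{ij}\sum_\T\pi_j(\T)\big(t_n-\alpha^{\T,n}(t_n)\big)\ge K_i-o(1).
\]
The delay $t_n-\alpha^{\T,n}(t_n)$ is at most $D|\T|$, which is square integrable. By the Paley--Zygmund inequality, for some $j$ called by $i$ this delay exceeds $c$ with $\pi_j$-probability at least $c$. The constant $c>0$ does not depend on the sequence $t_n$. Hence $H_j^nY_i(t_n)\ge c\,(Y_i(t_n)-Y_i(t_n-c))$, and \eqref{eq:st} gives
\[
Y_i(t_n)-Y_i(t_n-c)\to0 .
\]
If $y_{i,\s}\not\equiv0$, it increases by some $2\kappa>0$ on an interval $[t_0,t_0+c]$. For large $n$, this interval contains a starved time $t_n$ with $y_{i,\s}^n(t_n)-y_{i,\s}^n(t_0)\ge\kappa$. This contradicts the last display.

\medskip
\emph{Step 3: if $y_{i,\s}\equiv0$, then $v_i\le(mv)_i$.} We may assume that $v_i>0$. Choose $u_n$ with $V_i^n(u_n)\to v_i$, and choose $L$ with $Y_i(-L)<v_i/2$. Since $V_i^n\le Y_i$, for large $n$ we have $u_n>-L$, and $y_{i,\e}^n$ increases on $[-L,u_n]$. Pick a time $t_n\in[-L,u_n]$ at which $i$ is empty and such that $y_{i,\e}^n(u_n)-y_{i,\e}^n(t_n)\le1/n$. Then $Y_i(u_n)-Y_i(t_n)\to0$. As $G_i^n\wt Y_i$ is nondecreasing, it follows that $V_i^n(t_n)\to v_i$.

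At $t_n$ we have $N_i^n=B_i^n$. Since $x_i\ge(Ax)_i$, equations \eqref{eq:Nlim} and \eqref{eq:Blim} give, at this time,
\[
\gamma_i(Y_i-\wt Y_i)+\sum_jg_{ij}H_j^nY_i\le\sum_jg_{ij}V_j^n+o(1).
\]
Subtract the identity of Lemma~\ref{lem:ren} with $f=\wt Y_i$. The result is
\begin{equation}\label{eq:max}
\gamma_iV_i^n(t_n)+\sum_jg_{ij}(H_j^nV_i^n)(t_n)\le\sum_jg_{ij}V_j^n(t_n)+o(1).
\end{equation}
The function $V_i^n$ is within $o(1)$ of its supremum at $t_n$, and $G_j^n$ is an average. Hence $(H_j^nV_i^n)(t_n)\ge-o(1)$. In the limit, \eqref{eq:max} gives $\gamma_iv_i\le\sum_jg_{ij}v_j$, as claimed.

\medskip
\emph{Step 4: conclusion.} By Steps 2 and 3, $v_i=0$ whenever $v_j=0$ for all $j$ called by $i$. We now use that $\K$ is regular. In case (a), induction along the call graph gives $v=0$. In case (b), some service has $Y_i\equiv0$ and hence $v_i=0$; going backwards around the ring gives $v=0$. In case (c), Step 3 gives $v\le mv$, so again $v=0$.

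Therefore $Y_j\le G_j^n\wt Y_j+o(1)\le\wt Y_j+o(1)$ for every $j$. Thus $0\le Y\le A^TY$, so $Y\equiv0$. This contradicts \eqref{eq:eta}.
\end{proof}

\section{Diffusion approximations}\label{sec:diff}

An \emph{SRBM in $S$} is a pair $(N^*,y)$ of continuous adapted processes such that
\[
N^*=X+\sum_ir_i(y_{i,\e}+y_{i,\s})\in S .
\]
Here $X$ is a Brownian motion with respect to the underlying filtration, starts at zero, and has the parameters \eqref{eq:cov}. Each $y_k$ starts at zero, is nondecreasing, and increases only when $f_k(N^*)=0$.

We call $K$ \emph{nondegenerate} if the gradients $\nabla f_k$, $k\in\K(x)$, are linearly independent for every $x\in S$. This holds for all $K$ outside a finite union of hyperplanes. Indeed, the vectors $\nabla f_{i,\e}$ are independent, so a minimal dependent set of gradients contains some $\nabla f_{i,\s}$. A common zero of its constraints then imposes a nontrivial linear equation on $K$.

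\begin{thm}\label{thm:main}
Consider the networks of Section~\ref{sec:model}, started empty and satisfying \eqref{eq:ht}, with an acyclic call graph.
\begin{enumerate}
\item[(i)] For all $i,j$ and $T>0$, $\ \sup_{t\le T}|\wh N_{ij}^n(t)-a_{ij}\wh N_j^n(t)|\to0$ in probability.
\item[(ii)] The sequence $(\wh N^n,\wh y^n)$ is C-tight, and every limit point is an SRBM in $S$.
\item[(iii)] If $K$ is nondegenerate and $\Sigma$ is nonsingular, then the SRBM is unique in law, and
\[
(\wh N^n,\wh Q^n,\wh B^n,\wh Z^n)\Rightarrow\big(N^*,\ (N^*-K)^+,\ AN^*,\ N^*\wedge K-AN^*\big).
\]
\end{enumerate}
\end{thm}

For a ring, let $\zeta^n$ be the first unscaled time at which all processors are idle although requests are present. At that time every chain of calls ends in a buffer. All threads of that buffer's pool are held by members of such chains, so none of these requests is ever answered. We call $\zeta^n$ the \emph{time to deadlock}.

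\begin{thm}\label{thm:ring}
Consider the networks of Section~\ref{sec:model}, started empty and satisfying \eqref{eq:ht}, with a ring as call graph. Let $K$ be nondegenerate and $\Sigma$ nonsingular. Then an SRBM in $S$ exists, and is unique in law, up to the time $\tau^\dagger$ at which it first reaches $x^\dagger$. This time is almost surely finite, and
\[
\zeta^n/n^2\Rightarrow\tau^\dagger .
\]
\end{thm}

For one service that calls itself with probability $p<1/2$, the limit is a one-dimensional reflected Brownian motion, and $x^\dagger=K(1-p)/p$. The pool is full from level $K$ onwards, but the service survives until the process reaches $x^\dagger$.

\begin{rem}[The capacity cost of a pool]
Take two tiers, with Poisson arrivals and exponential bursts, so that $\Sigma=2\diag(\gamma)$. Front ends receive only external requests. Back ends make no calls, and each is called by some front end. Let $K$ be nondegenerate. While all front-end buffers are nonempty, the back-end coordinates of $N^*$ evolve as a reflected Brownian motion in the polytope
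\[
P(K)=\Big\{x\ge0:\ \sum_ja_{ij}x_j\le K_i\text{ for each front end }i\Big\}.
\]
In these coordinates the direction of reflection on face $k$ is $\diag(\gamma)\nabla f_k$. Put $\psi(x)=\sum_jb_jx_j/\gamma_j$. The generator is $\phi\mapsto e^{-\psi}\operatorname{div}(e^\psi\diag(\gamma)\nabla\phi)$. By the divergence theorem, the process in $P(K)$ has stationary density proportional to $e^\psi$, and in stationarity $y_{i,\s}$ grows at the mean rate
\[
\frac{\partial}{\partial K_i}\log\int_{P(K)}e^{\psi(x)}\,dx .
\]
For $\theta=0$, the capacity lost to starvation is thus the logarithmic derivative of a volume. With a single back end $j$, only the front end with the largest $g_{ij}/K_i$ is ever starved in the limit. This parallels the bottleneck criterion of \cite{AVZZ}.
\end{rem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:conv} and Theorem~\ref{thm:ring} in Section~\ref{sec:dead}. Both proofs use the following result of Dai and Williams \cite{DW}. Consider a polyhedron with nonempty interior, a constant direction of reflection on each facet, and a nonsingular covariance matrix. Suppose that at every point the normals of the active facets are linearly independent, and that the matrix of their inner products with the corresponding directions is completely-$\mathcal S$. Then the SRBM exists and is unique in law, jointly with its pushing process, from each starting point. These laws depend continuously on the starting point.

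\subsection{State-space collapse and convergence}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $T$ and $0<\epsilon\le\epsilon_0$. Since $\wh\xi^n$ is C-tight, we can choose $u>0$ such that, with probability as close to one as we wish for large $n$, its oscillation on each subinterval of $[0,T]$ of length $u$ is at most $\epsilon/2$. By \eqref{eq:ssc} and Lemma~\ref{lem:osc}, $\wh y^n$ then increases by at most $C_0\epsilon$ on each such interval before $\sigma/n$.

For $\epsilon=\epsilon_0$, this and \eqref{eq:dyn} bound $\wh N^n$ on $[0,\sigma/n]$ by a constant that does not depend on $M$. For larger $M$ it follows that $\sigma=nT$. Part (i) now follows from \eqref{eq:ssc}. Letting $\epsilon$ be arbitrary shows that $\wh y^n$ is C-tight, and hence so is $\wh N^n$.

In particular, the unscaled busy times satisfy $T_i(n^2t)/n^2\to t$ uniformly on $[0,T]$, in probability. Hence $\wh\xi^n-\wh\chi^n\to0$. Let $(N^*,y,X)$ be a limit point of $(\wh N^n,\wh y^n,\wh\chi^n)$. It satisfies the equation of the SRBM by \eqref{eq:dyn}. The slacks are nonnegative and $\Err\to0$, so $N^*$ stays in $S$. On a compact time interval where $f_k(N^*)>0$, the slack $W_k$ is eventually positive in an almost sure representation of the convergence. So $y_k$ is constant there.

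Since $T_i(t)\le t$, the history of the network up to time $n^2t$ is a function of the marked renewal processes $E_j$ and $F_{i\cdot}$ on $[0,n^2t]$. Each of these starts afresh at its first epoch after $n^2t$. That epoch comes within $o_P(n)$ time units, because the variances are finite. Thus the increments of $\wh\chi^n$ after $t$ differ by $o_P(1)$ from a process that is independent of this history. Consequently $X$ is a Brownian motion for the filtration generated by $(N^*,y,X)$. This proves (ii).

Under the assumptions of (iii), discard the constraints that vanish nowhere on $S$. The others correspond one-to-one to the facets of $S$. Lemma~\ref{lem:S} and \cite{DW} give uniqueness in law, so $\wh N^n\Rightarrow N^*$. The remaining limits follow from (i) and \eqref{eq:QBZ}.
\end{proof}

\subsection{The time to deadlock}\label{sec:dead}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
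Let $\tau_\delta^n$ and $\tau_\delta$ be the first times at which $\nu^T\wh N^n$ and $\nu^TN^*$ reach $h-\delta$. Processes without hats are fluid-scaled, as in Section~\ref{sec:fluid}.

\medskip
\emph{Step 1: the limit process.} Exactly $J$ constraints are active at $x^\dagger$. For small $\delta$, the polytope $S_\delta=S\cap\{\nu^Tx\le h-\delta\}$ is obtained by cutting off this vertex, and its active normals are again independent everywhere. Give the new facet the direction $x^\circ-x^\dagger$, where $x^\circ$ is interior to $S$. This direction has positive inner product with the inward normal of the new facet and of every facet that meets it. Together with Lemma~\ref{lem:S}, this gives the completely-$\mathcal S$ condition throughout $S_\delta$. So \cite{DW} applies to $S_\delta$.

An SRBM in $S$ stopped at $\tau_\delta$ can be continued as an SRBM in $S_\delta$. The stopped process therefore exists and is unique in law. These laws are consistent as $\delta\downarrow0$, and they define a process up to $\tau^\dagger=\lim_{\delta\downarrow0}\tau_\delta$. As in \eqref{eq:nu}, $\nu^T(N^*-X)=\sum_i\gamma_iY_i$ is nondecreasing. Hence $\tau^\dagger$ is at most the first time at which $\nu^TX$ rises by $h$ above its running minimum, which is finite. The same identity shows that $y$ is bounded on $[0,\tau^\dagger)$. Thus $N^*$ has a limit at $\tau^\dagger$, and this limit is $x^\dagger$.

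\medskip
\emph{Step 2: no early deadlock.} The proof of Theorem~\ref{thm:main}(ii) applies to $(\wh N^n,\wh y^n)$ stopped at $\tau_\delta^n$. The times $\tau_\delta^n$ are tight by \eqref{eq:nu}, as in Step 1. In any joint limit, $N^*$ is an SRBM up to the limit $\tau$ of $\tau_\delta^n$. We have $\nu^TN^*\le h-\delta$ on $[0,\tau]$, with equality at $\tau$. Immediately after the stopping time $\tau_\delta$, the Brownian motion $\nu^TX$ exceeds its value at that time. Since $\nu^T(N^*-X)$ is nondecreasing, $\tau=\tau_\delta$. Hence
\begin{equation}\label{eq:tau}
(\tau_\delta^n,\wh\chi^n)\Rightarrow(\tau_\delta,X).
\end{equation}
At a deadlock every service has a vanishing slack, and at least one service is starved. These constraints satisfy none of (a)--(c), so they do not form a regular set. By \eqref{eq:ssc} and Lemma~\ref{lem:osc},
\begin{equation}\label{eq:low}
\mathbb P(\zeta^n/n^2\ge\tau_\delta^n)\to1 .
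\end{equation}

\medskip
\emph{Step 3: a large backlog causes deadlock.} Fix $L$ and take $M>\max_j(K_j+\gamma_jL)+1$. Suppose that $\sigma_M\le nT$, and let $j$ be such that $N_j(\sigma_M)>M$. Let $\Delta_i$ be the busy time of processor $i$ in $[\sigma_M,\sigma_M+L]$. By \eqref{eq:lln}, with probability tending to one no request sent to $j$ in this interval leaves the buffer within it. Each call by service $j-1$ then blocks a thread for the rest of the interval, so
\[
g_{j-1,j}\Delta_{j-1}\le K_{j-1}+o_P(1).
\]
For any $i$, the calls made by $i$ exceed the answers given by $i+1$ by at most the size of pool $i$. Hence
\[
g_{i,i+1}\Delta_i\le K_i+\gamma_{i+1}\Delta_{i+1}+o_P(1).
\]
Going backwards around the ring gives $\sum_i\Delta_i\le L_0+o_P(1)$, with $L_0$ independent of $L$ and $M$. Take $L=L_0+1$ and fix $M$ accordingly. All processors are then idle at some common time in the interval, while $N_j>0$. So a deadlock occurs by the fluid time $\sigma_M+L$.

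\medskip
\emph{Step 4: passing level $h$ causes a large backlog.} We show that, for a large fixed integer $l$, the following event has vanishing probability: $\nu^TN(t_1)\ge h+\delta$ for some $t_1\le nT$ with $t_1+l^2<\sigma_M$.

On this event, \eqref{eq:nu} and \eqref{eq:lln} give $\nu^TN\ge h+\delta-o_P(1)$ throughout $[t_1,t_1+l^2]$. By \eqref{eq:dyn}, the total idle time in this interval is at most $CM+o_P(1)$. Some subinterval of length $l$ therefore has idle time at most $CM/l+o_P(1)$. At its right endpoint $t$, the delay bound gives, for all $i$ and $j$,
\[
H_jY_i(t)\le\frac{CM}{l}+D\sum_{\T:\,D|\T|>l}\pi_j(\T)|\T|+o_P(1).
\]
By \eqref{eq:rep2}, we can make $\Err(t)$ as small as we wish by taking $l$ large. By \cite{Hof}, $N(t)$ is then as close to $S$ as we wish. This contradicts $\nu^Tx\le h$ on $S$.

\medskip
\emph{Step 5: conclusion.} Let $\beta(\delta)$ be the probability that $\nu^TX$ exceeds $3\delta$ somewhere in $[0,\delta]$. By Brownian scaling, $\beta(\delta)\to1$ as $\delta\downarrow0$. By \eqref{eq:tau} and the strong Markov property, $\nu^T\wh\chi^n$ rises by more than $3\delta$ within time $\delta$ after $\tau_\delta^n$, with probability at least $\beta(\delta)-o(1)$.

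Before $\sigma_M/n$, the process $\wh Y^n$ is stochastically bounded on compact intervals, so $\wh\xi^n-\wh\chi^n=o_P(1)$ there. By \eqref{eq:nu}, such a rise makes $\nu^T\wh N^n$ exceed $h+\delta$, unless $\sigma_M/n$ comes first. In either case, Steps 3 and 4 produce a deadlock within a further $O(1/n)$ units of diffusion time. Thus
\[
\liminf_{n\to\infty}\mathbb P(\zeta^n/n^2\le\tau_\delta^n+2\delta)\ge\beta(\delta).
\]
Combine this with \eqref{eq:tau} and \eqref{eq:low}, and let $\delta\downarrow0$.
\end{proof}

\end{document}
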